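\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[T1]{fontenc}
\usepackage{a4}
\usepackage{amsthm}
\usepackage{parskip}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}

\title{Robust Comparisons of Infinite Utility Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Zame2007} claimed that intergenerational equity leaves a set of pairs of utility streams of outer measure one without a strict ranking. \citet{GN2025} refuted the claim. We prove that it is true on $[0,1]^\N$, with the product of Lebesgue measure, if one counts only comparisons that survive sufficiently small uniform errors. In particular, it holds as stated for complete and transitive preferences that are continuous in the sup norm. Neither measurability nor a Pareto criterion is needed. Among the product measures under which almost every stream is dense in $[0,1]$, we characterize those for which the result holds. For each of the others, some continuous equitable welfare function strictly ranks almost all pairs.
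\end{abstract}

\section*{Introduction}

Imagine a planner who must choose between two futures, each given by a sequence of utilities in $[0,1]$, one for every generation. She treats generations alike, in that rearranging finitely many of them never changes her verdict. How often can she have a strict preference? \citet[Theorem 1]{Zame2007} answered that, if utilities are independent and uniformly distributed, the pairs she leaves unranked have outer measure one. \citet{GN2025} showed that this is false. A variant of the complete and Paretian preferences of \citet{Svensson1980} strictly ranks almost all pairs.

Zame's conclusion remains valid for measurable preferences, where it follows from the zero-one law of \citet{HS1955}. But the usual models of complete patience, which are built from generalized limits and finitely additive weights, need not be measurable.\footnote{See \citet{Lauwers1998} and \citet{Marinacci1998} for such models. A separate literature asks how much of the axiom of choice equitable preferences require; see \citet{Lauwers2010}, \citet{Serafin2024}, and \citet{FS2026}. We use the axiom of choice freely.} What these models share is continuity in the sup norm, the axiom of \citet{Diamond1965}. Diamond showed that complete, transitive, continuous, and equitable preferences must give up the strict Pareto criterion. We show that they must also give up decisiveness.

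Our main result does not even assume continuity. Call a strict comparison \emph{robust} if there is some $\varepsilon>0$ such that it persists when all utilities are changed by less than $\varepsilon$. The tolerance may depend on the pair. In Zame's setting, for every asymmetric and equitable relation, the pairs that are not robustly comparable have outer measure one. This is still so if the planner may consult finitely many such relations (Theorem~\ref{main}). Moreover, every continuous and equitable welfare function is constant on a set of streams of outer measure one (Theorem~\ref{level}). Nothing like this holds with finitely many generations, where the sum of utilities ranks almost all pairs robustly.

We also determine what it is about the distribution that matters. Suppose utilities are independent, not necessarily identically distributed, and almost surely dense in $[0,1]$. Then both results hold unless the distribution has a \emph{gap}: along some set of generations, utilities eventually avoid an interval but keep falling unpredictably on either side of it. If there is a gap, they fail as badly as possible, since a monotone, continuous, and equitable welfare function strictly ranks almost all pairs (Theorem~\ref{gap}). Finally, in Zame's setting, finitely many criteria cannot be replaced by countably many, nor continuity by upper semicontinuity (Theorem~\ref{countable}).

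The closest earlier result we know of concerns additive criteria. It follows from the work of \citet{FT1979}, see \citet[\S464]{Fremlin2003}, that a bounded finitely additive set function on $\N$ that vanishes on finite sets is constant on a subset of $\{0,1\}^\N$ of outer coin-flipping measure one. Our argument uses topology in place of additivity. That continuity on a connected domain can force ties goes back to \citet{Eilenberg1941}, but the ties found in this way may form a null set. The difficulty is to find one in every set of positive measure. For this, we construct a random sphere of streams in which antipodal streams are independent. With positive probability, all antipodal pairs at once lie in the given set, up to perturbations that vanish at infinity. Equity makes such perturbations harmless, and the Borsuk--Ulam theorem supplies the tie.\footnote{\citet{BHPS2003} study the related question of which almost sure properties of a random sequence hold at all times when its terms are resampled in continuous time.}

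\section*{Preliminaries and Main Results}

Let $X=[0,1]^\N$, with $\N=\{1,2,\dots\}$. For $x,y\in X$, we write
\[
\|x-y\|=\sup_n|x_n-y_n|\qquad\text{and}\qquad d(x,y)=\limsup_n|x_n-y_n|.
\]
Continuity on $X$ refers to the sup norm unless we mention the pseudometric $d$. Borel sets and compact sets refer to the product topology.

A \emph{finite permutation} is a bijection $\sigma$ of $\N$ that moves only finitely many points, and $\sigma(x)$ is the stream $(x_{\sigma(n)})$. An asymmetric relation $\succ$ on $X$ is \emph{equitable} if $x\succ y$ implies $\sigma(x)\succ\tau(y)$ for all finite permutations $\sigma$ and $\tau$. We say that $x\succ y$ holds \emph{robustly} if there is an $\varepsilon>0$ such that $x'\succ y'$ whenever $\|x-x'\|<\varepsilon$ and $\|y-y'\|<\varepsilon$. The pair $(x,y)$ is \emph{robustly comparable} if $x\succ y$ or $y\succ x$ holds robustly.

A complete and transitive relation is equitable if its asymmetric part is, and \emph{continuous} if its weak upper and lower contour sets are closed in the sup norm. It satisfies \emph{strict Pareto} if $x\geq y$ and $x\neq y$ imply $x\succ y$. A \emph{welfare function} $W:X\to\R$ is equitable if $W(\sigma(x))=W(x)$ for all $x$ and all finite permutations $\sigma$, and \emph{monotone} if $x\geq y$ implies $W(x)\geq W(y)$.

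A \emph{product belief} is a product $\mu=\bigotimes_n\mu_n$ of Borel probability measures on $[0,1]$. Pairs of streams are distributed according to $\mu\otimes\mu$. A set is \emph{null} if it lies in a Borel set of measure zero, and \emph{almost all} means all outside a null set. By inner regularity, a set has outer measure one exactly when it meets every compact set of positive measure.

A stream is \emph{dense} if its set of terms is dense in $[0,1]$. The dense streams form a Borel set. We call $\mu$ \emph{recurrent} if almost all streams are dense. By the Borel--Cantelli lemmas, this means that $\sum_n\mu_n(a,b)=\infty$ whenever $0\leq a<b\leq1$. We say that $\mu$ has a \emph{gap} if there are $0\leq a<b\leq 1$ and $I\subseteq\N$ with
\begin{equation}\label{eq:gap}
\sum_{n\in I}\mu_n(a,b)<\infty\qquad\text{and}\qquad
\sum_{n\in I}\min\big\{\mu_n[0,a],\,\mu_n[b,1]\big\}=\infty.
\end{equation}
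If all $\mu_n$ equal one measure with support $[0,1]$, such as Lebesgue measure, then $\mu$ is recurrent and has no gap. If $x_n$ is uniform with probability $1/n$ and a fair draw from $\{0,1\}$ otherwise, then $\mu$ is recurrent and has a gap, with $I$ the set of squares.

Equity enters only through the first lemma. Its proof is the rearrangement argument behind the impossibility theorem of \citet{Diamond1965}.

\begin{lemma}\label{rearrange}
If $x$ is dense, $x'\in X$, and $d(x,x')<\varepsilon$, then $\|\sigma(x)-x'\|<\varepsilon$ for some finite permutation $\sigma$.
\end{lemma}
\begin{proof}
Choose $\eta<\varepsilon$ and $M$ such that $|x_n-x'_n|\leq\eta$ for all $n>M$. For each $n\leq M$ in turn, choose distinct indices $i_1,\dots,i_r>M$, not used before, such that consecutive terms of the list
\[
x'_n,\ x_{i_1},\ \dots,\ x_{i_r},\ x_n
\]
differ by less than $\varepsilon-\eta$. This is possible because $x$ is dense. Let $\sigma$ be the product of the disjoint cycles $n\mapsto i_1\mapsto\dots\mapsto i_r\mapsto n$. Then $|x_{\sigma(m)}-x'_m|$ is less than $\varepsilon$ at the finitely many $m$ that are moved, and at most $\eta$ elsewhere.
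\end{proof}

The second lemma places an entire family of random sequences inside a set of positive measure, provided we may adjust the parameter slightly along the way.

\begin{lemma}\label{splice}
Let $K$ and $Z$ be nonempty compact metric spaces. For $n\in\N$ and $\theta\in K$, let $\zeta_n(\theta)$ be a random element of $Z$ whose law $\nu_n$ does not depend on $\theta$. Suppose the families $(\zeta_n(\theta))_{\theta\in K}$ are independent across $n$. Let $C\subseteq Z^\N$ be compact and have positive measure under $\nu=\bigotimes_n\nu_n$. Then there is an event of positive probability on which, for every $\theta\in K$, some sequence $\theta_n\to\theta$ satisfies $(\zeta_n(\theta_n))_n\in C$.
\end{lemma}
\begin{proof}
Let $C_m$ be the set of sequences that agree with some member of $C$ in the first $m$ coordinates. These sets are compact and decrease to $C$, so $\nu(C_m\setminus C)\to0$. Let $K_0=\{s_0\}$ be a singleton in $K$ and, for $j\geq1$, let $K_j$ be a finite $1/j$-net in $K$. Choose $0=m_0<m_1<\cdots$ such that
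\[
|K_1|\cdots|K_j|\;\nu(C_{m_j}\setminus C)\leq 2^{-j-1}\nu(C)\qquad\text{for all }j\geq1.
\]
For a string $s=(s_0,\dots,s_j)\in K_0\times\dots\times K_j$, define a random sequence $z^s$ by
\[
z^s_n=\begin{cases}\zeta_n(s_i)&\text{if } m_i<n\leq m_{i+1}\text{ and }i<j,\\
\zeta_n(s_j)&\text{if }n>m_j.\end{cases}
\]
Every $z^s$ has law $\nu$. Consider the event that $z^{(s_0)}\in C$ and that $z^s\notin C_{m_j}\setminus C$ for all strings $s=(s_0,\dots,s_j)$ with $j\geq1$. Its probability is at least $\nu(C)/2$.

On this event, every $z^s$ lies in $C$. This follows by induction on $j$, since $z^{(s_0,\dots,s_j)}$ agrees with $z^{(s_0,\dots,s_{j-1})}$ in the first $m_j$ coordinates. Given $\theta$, choose $s_j\in K_j$ with $s_j\to\theta$, and put $\theta_n=s_i$ for $m_i<n\leq m_{i+1}$. Then $(\zeta_n(\theta_n))_n$ is the coordinatewise limit of the $z^{(s_0,\dots,s_j)}$, and therefore lies in $C$.
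\end{proof}

The next lemma is where gaps matter. It says that a draw from $\mu_n$ can be made by stopping a random path from the median at a uniform time, and that the paths rarely move fast. A reader interested only in Lebesgue measure can skip it and read just Step~1 in the proof of Lemma~\ref{sphere}. We call the elements of $L=\{+,-\}\times(0,1)$ \emph{labels} and give $L$ the uniform distribution.

\begin{lemma}\label{paths}
Let $\mu$ be a product belief without a gap. There are numbers $c_n$ and Borel functions $\psi_n:[0,1]\times L\to[0,1]$ with the following properties.
\begin{enumerate}
\item[(i)] The function $\psi_n$ has law $\mu_n$ under the uniform distribution on $[0,1]\times L$, and $\psi_n(0,w)=c_n$ for all $w$.
\item[(ii)] For every $\varepsilon>0$, there are an $\eta>0$ and Borel sets $B_n\subseteq L$ with summable probabilities such that $|\psi_n(u,w)-\psi_n(u',w)|\leq\varepsilon$ whenever $w\notin B_n$ and $|u-u'|\leq\eta$.
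\end{enumerate}
\end{lemma}
\begin{proof}
Let $Q_n$ be the quantile function of $\mu_n$, let $c_n=Q_n(1/2)$, and put
\[
q_n^+(s)=Q_n(1-e^{-s}/2),\qquad q_n^-(s)=Q_n(e^{-s}/2)\qquad(s\geq0).
\]
If $s$ is standard exponential and the sign is chosen by an independent fair coin, then $q_n^\pm(s)$ has law $\mu_n$. We treat labels with sign $+$. Those with sign $-$ are treated in the same way, using $q_n^-$ and reversing the order of $[0,1]$.

Enumerate the intervals with rational endpoints $0\leq a<b\leq 1$ as $(a_j,b_j)$, $j\geq1$. Say that $n$ \emph{crosses} $j$ if $c_n\leq a_j$ and the nondecreasing function $q_n^+$ takes a value of at least $b_j$. In that case, let
\[
\alpha_{nj}=\sup\{s\mid q_n^+(s)\leq a_j\},\qquad
\beta_{nj}=\inf\{s\mid q_n^+(s)\geq b_j\},\qquad
\ell_{nj}=\beta_{nj}-\alpha_{nj}\geq0.
\]
Since $q_n^-\leq c_n\leq a_j$, we then have
\begin{equation}\label{eq:masses}
\mu_n[0,a_j]\geq\tfrac12,\qquad
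\mu_n[b_j,1]=\tfrac12e^{-\beta_{nj}},\qquad
\mu_n(a_j,b_j)=\tfrac12e^{-\beta_{nj}}\big(e^{\ell_{nj}}-1\big).
\end{equation}
Let $N(j,\gamma)$ be the set of $n$ that cross $j$ with $\ell_{nj}<\gamma$. We claim that for every $j$ there is a $\gamma\in(0,1)$ with
\begin{equation}\label{eq:sum}
\sum_{n\in N(j,\gamma)}e^{-\beta_{nj}}<\infty.
\end{equation}
Otherwise, there are disjoint finite sets $I_i\subseteq N(j,2^{-i})$, $i\geq1$, with $1\leq\sum_{n\in I_i}e^{-\beta_{nj}}\leq2$. By \eqref{eq:masses}, the sum of $\mu_n(a_j,b_j)$ over $I_i$ is at most $2^{1-i}$, and the sum of $\min\{\mu_n[0,a_j],\mu_n[b_j,1]\}$ over $I_i$ is at least $1/2$. So $I=\bigcup_iI_i$ gives a gap, which proves the claim.

Let $E_{nj}=[\alpha_{nj},\alpha_{nj}+\min\{\ell_{nj},1\}]$ if $n$ crosses $j$, and $E_{nj}=\emptyset$ otherwise. Put
\[
h_n=\sum_j2^{-j-1}1_{E_{nj}},\qquad H_n(s)=\int_0^sh_n,\qquad G_n(s)=1-e^{-H_n(s)}.
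\]
Both $h_n$ and $H_n$ are bounded by $1/2$. For $u\in[0,1]$, let $A_n(u)=\inf\{s\geq0\mid G_n(s)\geq u\}$, with $\inf\emptyset=\infty$. Thus $A_n(u)\leq s$ if and only if $u\leq G_n(s)$. For $t\in(0,1)$, let $T_n(t)$ be the unique $s$ with $e^{H_n(s)-s}=t$. Define
\[
\psi_n\big(u,(+,t)\big)=q_n^+\big(\min\{A_n(u),T_n(t)\}\big).
\]
For independent uniform $u$ and $t$, the minimum exceeds $s$ with probability $e^{-H_n(s)}e^{H_n(s)-s}=e^{-s}$. Also, $A_n(0)=0$. This gives (i).

For (ii), suppose that $\psi_n(u,(+,t))\leq a_j$ and $\psi_n(u',(+,t))\geq b_j$. Then $n$ crosses $j$, and both $A_n(u')$ and $T_n(t)$ are at least $\beta_{nj}$. The minimum at $u$ is strictly smaller than the one at $u'$, so it equals $A_n(u)$, and $A_n(u)\leq\alpha_{nj}$. By the continuity of $G_n$,
\begin{equation}\label{eq:slow}
u'-u\geq G_n(\beta_{nj})-G_n(\alpha_{nj})\geq e^{-1/2}\big(H_n(\beta_{nj})-H_n(\alpha_{nj})\big)\geq2^{-j-2}\min\{\ell_{nj},1\}.
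\end{equation}
Given $\varepsilon$, choose a finite set $J$ such that every subinterval of $[0,1]$ of length greater than $\varepsilon$ contains some $(a_j,b_j)$ with $j\in J$. Choose $\gamma\in(0,1)$ such that \eqref{eq:sum} holds for all $j\in J$, and $\eta>0$ such that $\eta<2^{-j-2}\gamma$ for all $j\in J$. Put $(+,t)$ into $B_n$ if, for some $j\in J$, we have $n\in N(j,\gamma)$ and $T_n(t)\geq\beta_{nj}$. By \eqref{eq:slow}, all other labels with sign $+$ satisfy the inequality in (ii). The probability that $T_n(t)\geq\beta_{nj}$ is at most $2e^{-\beta_{nj}}$, so summability follows from \eqref{eq:sum}. Finally, take the smaller of the two values of $\eta$ obtained for the two signs.
\end{proof}

We can now construct the random sphere. Let $S^k$ be the unit sphere in $\R^{k+1}$.

\begin{lemma}\label{sphere}
Let $\mu$ be a product belief without a gap, and let $k\geq2$. On some Polish probability space, there are Borel random variables $\xi_n(\theta)\in[0,1]$, for $n\in\N$ and $\theta\in S^k$, with the following properties.
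\begin{enumerate}
\item[(a)] The families $(\xi_n(\theta))_{\theta\in S^k}$ are independent across $n$.
\item[(b)] For every $\theta$, the pair $(\xi_n(\theta),\xi_n(-\theta))$ has law $\mu_n\otimes\mu_n$.
\item[(c)] Almost surely, for every $\varepsilon>0$ there are $\delta>0$ and $n_0$ such that $|\xi_n(\theta)-\xi_n(\theta')|\leq\varepsilon$ whenever $n\geq n_0$ and $|\theta-\theta'|\leq\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: Lebesgue measure.} Let $v$ be uniform on $S^k$. The coordinate $v_1$ has a symmetric density that is positive on $(-1,1)$. So there is an odd increasing homeomorphism $g$ of $[-1,1]$ such that $g(v_1)$ has density $1-|t|$. The variable $v_2^2/(1-v_1^2)$ is independent of $v_1$ and, since $k\geq2$, has a continuous distribution function $F$. Define $f:S^k\to[0,1]$ by
\[
f(v)=\max\{g(v_1),0\}+\big(1-|g(v_1)|\big)\,F\Big(\frac{v_2^2}{1-v_1^2}\Big),
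\]
where the second term is zero if $v_1=\pm1$. This function is continuous. We have $f(v)-f(-v)=g(v_1)$ and, given this difference, $\min\{f(v),f(-v)\}$ is uniform on $[0,1-|g(v_1)|]$. This is the joint law of the difference and the minimum of two independent uniform variables. Hence $(f(v),f(-v))$ is uniform on $[0,1]^2$.

Let $O$ be a Haar distributed orthogonal matrix and put $\varphi(\theta)=f(O\theta)$. For every $\theta$, the variables $\varphi(\theta)$ and $\varphi(-\theta)$ are independent and uniform. Every realization of $\varphi$ has the same modulus of continuity as $f$. If all $\mu_n$ are Lebesgue measure, independent copies of $\varphi$ prove the lemma.

\emph{Step 2: the general case.} Let $r=k+1$, take independent copies $\varphi_1,\dots,\varphi_r$ of $\varphi$, and put
\[
p(\theta)=r\theta+\big(\varphi_1(\theta),\dots,\varphi_r(\theta)\big)\in[-r,r+1]^r.
\]
Partition $\R^r$ into the cells $z+[0,1)^r$, $z\in\mathbb{Z}^r$. Give the finitely many cells that meet $[-r,r+1]^r$ uniform labels, independent of each other and of the $\varphi_i$. Let $w(\theta)$ be the label of the cell containing $p(\theta)$. Let $u(\theta)=\chi(p(\theta))$, where
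\[
\chi(p)=1-\big(1-2\min_i\dist(p_i,\mathbb{Z})\big)^r.
\]
The function $\chi$ is Lipschitz and $\mathbb{Z}^r$-periodic, vanishes on the boundaries of cells, and maps the uniform distribution on a cell to the uniform distribution on $[0,1]$.

Modulo $\mathbb{Z}^r$, the points $p(\theta)$ and $p(-\theta)$ are independent and uniform. They always lie in different cells, because they differ by at least $2\sqrt r-1>1$ in some coordinate. Hence $u(\theta)$, $w(\theta)$, $u(-\theta)$, and $w(-\theta)$ are independent and uniform. Take an independent copy $(u_n,w_n)$ of this construction for every $n$, and put
\[
\xi_n(\theta)=\psi_n\big(u_n(\theta),w_n(\theta)\big),
\]
with $\psi_n$ from Lemma~\ref{paths}. Then (a) and (b) hold.

For (c), fix a rational $\varepsilon>0$ and take $\eta$ and $B_n$ from Lemma~\ref{paths}. Almost surely, for all large $n$, no cell of the $n$th copy has its label in $B_n$. Since $p$ has a nonrandom modulus of continuity, there is a $\delta>0$ such that $\chi$ varies by at most $\eta$ on the segment from $p(\theta)$ to $p(\theta')$ whenever $|\theta-\theta'|\leq\delta$. Consider such a segment in the $n$th copy, for large $n$. If its endpoints lie in the same cell, they have the same label, and $|\xi_n(\theta)-\xi_n(\theta')|\leq\varepsilon$. Otherwise, the segment meets the boundary of a cell, so $u_n(\theta)$ and $u_n(\theta')$ are at most $\eta$. Then $\xi_n(\theta)$ and $\xi_n(\theta')$ are both within $\varepsilon$ of $c_n$. In either case, they differ by at most $2\varepsilon$.
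\end{proof}

Write $\xi(\theta)$ for the stream $(\xi_n(\theta))_n$. At every outcome at which (c) holds,
\begin{equation}\label{eq:cont}
\theta\mapsto\xi(\theta)\text{ is $d$-continuous, and }\ d\big(\xi(\theta),(\xi_n(\theta_n))_n\big)=0\ \text{ whenever }\theta_n\to\theta.
\end{equation}

\begin{lemma}\label{ties}
Let $\mu$ be a product belief without a gap. Let $P_1,\dots,P_k\subseteq X\times X$ be asymmetric relations that are open when both factors carry the pseudometric $d$. Then the set of pairs $(x,y)$ such that neither $(x,y)$ nor $(y,x)$ belongs to any $P_i$ has outer measure one.
\end{lemma}
\begin{proof}
By adding empty relations, we may assume that $k\geq2$. Suppose that some compact $C\subseteq X\times X$ of positive measure misses the set in question. Identify $X\times X$ with $([0,1]^2)^\N$, and apply Lemma~\ref{splice} to $\zeta_n(\theta)=(\xi_n(\theta),\xi_n(-\theta))$, with $\xi$ from Lemma~\ref{sphere}. Fix an outcome in the resulting event at which \eqref{eq:cont} holds. For every $\theta$, the pair $(\xi(\theta),\xi(-\theta))$ is then at $d$-distance zero from a pair in $C$. The two pairs belong to the same $d$-open sets.

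Let $U_i=\{\theta\mid(\xi(\theta),\xi(-\theta))\in P_i\}$. These sets are open by \eqref{eq:cont}, and $U_i\cap-U_i=\emptyset$ by asymmetry. We have just seen that the sets $U_i$ and $-U_i$ together cover $S^k$. So the functions
\[
\theta\mapsto\dist(\theta,S^k\setminus U_i)-\dist(-\theta,S^k\setminus U_i),\qquad i=1,\dots,k,
\]
are the coordinates of a continuous odd map from $S^k$ to $\R^k$ without a zero. By the Borsuk--Ulam theorem \citep{Borsuk1933}, there is no such map.
\end{proof}

Our main result follows.

\begin{theorem}\label{main}
Let $\mu$ be a recurrent product belief without a gap, such as the product of Lebesgue measure. Let $\succ_1,\dots,\succ_k$ be asymmetric and equitable relations on $X$. Then the set of pairs that are robustly comparable under none of them has outer measure one.

In particular, for any finitely many complete, transitive, continuous, and equitable relations on $X$, the set of pairs at which all of them are indifferent has outer measure one.
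\end{theorem}
\begin{proof}
Let $P_i$ be the interior of $\succ_i$ with respect to $d$. Suppose $x$ and $y$ are dense and $x\succ_iy$ holds robustly, with tolerance $\varepsilon$. If $d(x,x')<\varepsilon$ and $d(y,y')<\varepsilon$, then Lemma~\ref{rearrange} gives finite permutations $\sigma$ and $\tau$ with
\[
\|x-\sigma^{-1}(x')\|<\varepsilon\qquad\text{and}\qquad\|y-\tau^{-1}(y')\|<\varepsilon.
\]
Hence $\sigma^{-1}(x')\succ_i\tau^{-1}(y')$, and $x'\succ_iy'$ by equity. This shows that $(x,y)\in P_i$. Since almost all streams are dense, the first assertion follows from Lemma~\ref{ties}.

For the second, note that every strict comparison $x\succ y$ of a complete, transitive, and continuous relation is robust. If $x\succ z\succ y$ for some $z$, the comparison persists on the open set $\{x'\mid x'\succ z\}\times\{y'\mid z\succ y'\}$. If there is no such $z$, it persists on $\{x'\mid x'\succ y\}\times\{y'\mid x\succ y'\}$.
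\end{proof}

For a welfare function, a single indifference class is already large. This is a form of the Hewitt--Savage law in which continuity takes the place of measurability.

\begin{theorem}\label{level}
Let $\mu$ be a recurrent product belief without a gap, and let $W$ be a continuous and equitable welfare function. Then $W$ is constant on a set of outer measure one. More precisely, $\{W=t\}$ has outer measure one whenever neither $\{W<t\}$ nor $\{W>t\}$ is null. If there is no such $t$, then $W$ is constant outside a null set.
\end{theorem}
\begin{proof}
By Lemma~\ref{rearrange} and equity, $W$ is $d$-continuous at every dense stream. In particular, if $x$ is dense and $d(x,x')=0$, then $W(x')=W(x)$. Such an $x'$ is itself dense.

Suppose that neither $A=\{W<t\}$ nor $B=\{W>t\}$ is null. We first show that both have outer measure one. Let $C$ be a compact set of dense streams with positive measure. The streams that differ from a member of $C$ in only finitely many coordinates form a $\sigma$-compact tail event, which has measure one by Kolmogorov's zero-one law. This event meets $A$ and $B$, and hence so does $C$. By Fubini's theorem, $A\times B$ has outer measure one, too.

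Now suppose that such a set $C$ misses $\{W=t\}$. Take $\xi$ from Lemma~\ref{sphere} with $k=2$. By Lemma~\ref{splice}, there is a Borel event $E$ of positive probability on which \eqref{eq:cont} holds and every $\xi(\theta)$ is at $d$-distance zero from a member of $C$. On $E$, the function $\theta\mapsto W(\xi(\theta))$ is therefore continuous and omits the value $t$.

Fix $\theta^*\in S^2$. The random pair $(\xi(\theta^*),\xi(-\theta^*))$ has law $\mu\otimes\mu$. By Lusin's theorem, its image of $E$ contains a compact set of positive measure, and so meets $A\times B$. At some outcome in $E$, the function $\theta\mapsto W(\xi(\theta))$ thus takes values on both sides of $t$. This is impossible, since $S^2$ is connected.

Finally, suppose that one of $\{W<t\}$ and $\{W>t\}$ is null for every $t$. Since $X$ is not a countable union of null sets, $t^*=\sup\{t\mid\{W<t\}\text{ is null}\}$ is a real number. Both $\{W<t^*\}$ and $\{W>t^*\}$ are then countable unions of null sets.
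\end{proof}

We turn to the converse. Together with Theorem~\ref{main}, it shows that a recurrent product belief allows robust equitable comparisons either of almost all pairs or on no Borel set of positive measure.

\begin{theorem}\label{gap}
Let $\mu$ be a product belief with a gap. There exists a monotone, Lipschitz continuous, and equitable welfare function $W$ such that $W(x)\neq W(y)$ for almost all pairs. There also exists a complete, transitive, and equitable relation that satisfies strict Pareto and under which almost all pairs are robustly comparable.
\end{theorem}
\begin{proof}
Take $a$, $b$, and $I$ as in \eqref{eq:gap}. Put $I_m=I\cap\{1,\dots,m\}$, $p_n=\mu_n[b,1]$, and $V_m=\sum_{n\in I_m}p_n(1-p_n)$. By \eqref{eq:gap}, $V_m\to\infty$. Call $A\subseteq I$ \emph{typical} if
\[
\frac{1}{V_m}\Big(|A\cap I_m|-\sum_{n\in I_m}p_n\Big)\to0,
\]
and write $A\approx B$ if $|(A\triangle B)\cap I_m|/V_m\to0$. This is an equivalence relation. If $A$ and $B$ are typical and $A\setminus B$ is finite, then $A\approx B$. Choose an injection $\iota$ from the set of equivalence classes into $[0,1]$. For $B\subseteq I$, let
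\[
v(B)=\sup\big\{\iota[A]\mid A\text{ is typical and }A\setminus B\text{ is finite}\big\},
\]
with $\sup\emptyset=0$. Then $v$ is monotone under inclusion and unaffected by finite changes, and $v(B)=\iota[B]$ for typical $B$. Define
\[
W(x)=\int_a^bv\big(\{n\in I\mid x_n>t\}\big)\,dt.
\]
The integrand is defined for all real $t$, is nonincreasing, and takes values in $[0,1]$. Clearly, $W$ is monotone and equitable. If $\|x-y\|\leq\varepsilon$, the integrand for $x$ at $t$ is at most the integrand for $y$ at $t-\varepsilon$, so $W(x)\leq W(y)+\varepsilon$. Thus $W$ is Lipschitz continuous.

Let $A(x)=\{n\in I\mid x_n\geq b\}$. The sum of $p_n(1-p_n)/V_n^2$ over the $n\in I$ with $V_n>0$ is finite. So Kolmogorov's strong law shows that $A(x)$ is typical for almost all $x$, and that
\[
\big|\big(A(x)\triangle A(y)\big)\cap I_m\big|/V_m\to2
\]
for almost all pairs. Moreover, almost surely, $x_n\in(a,b)$ for only finitely many $n\in I$. Hence $W(x)=(b-a)\,\iota[A(x)]$ for almost all $x$, and $W(x)\neq W(y)$ for almost all pairs.

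By \citet{Svensson1980}, some complete and transitive relation satisfies strict Pareto and makes every stream indifferent to its finite permutations. Rank streams by $W$ and break ties by this relation. The result is complete, transitive, and equitable. It satisfies strict Pareto because $W$ is monotone, and it compares $x$ and $y$ robustly whenever $W(x)\neq W(y)$.
\end{proof}

The last result marks the limits of Theorem~\ref{main} in Zame's own setting. It uses the construction of a $\sigma$-discrete cover due to \citet{Stone1948}.

\begin{theorem}\label{countable}
Let $\mu$ be the product of Lebesgue measure. There exist countably many monotone, concave, Lipschitz continuous, and equitable welfare functions such that almost every pair is strictly ranked by one of them. There also exists a single monotone and equitable welfare function, upper semicontinuous in the sup norm, that strictly ranks almost all pairs.
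\end{theorem}
\begin{proof}
For a bounded sequence $x$, let $m(x)$ be the limit of its Ces\`aro averages along a fixed free ultrafilter. Multiply sequences coordinatewise, and put
\[
Y=\{x\in X\mid m(x)=1/2,\ m(x^2)=1/3\},\qquad\rho(x,y)=m\big((x-y)^2\big)^{1/2}.
\]
Then $\rho$ is a pseudometric. By the strong law of large numbers, almost all pairs lie in $Y\times Y$ and satisfy $\rho(x,y)=1/\sqrt6>2/5$. For nonempty $A\subseteq Y$, let
\[
W_A(x)=\inf_{a\in A}m\big(2(1-a)x\big).
\]
This is an infimum of positive linear functionals of norm one that vanish on finitely supported sequences. So it is monotone, concave, Lipschitz continuous, and equitable. For $x\in Y$, expanding the square gives $W_A(x)=1/3+\rho(x,A)^2$.

Well-order $Y$. For $a\in Y$ and $i\in\N$, let
\[
Y_{a,i}=\big\{x\in Y\mid\rho(x,a)\leq\tfrac15-\tfrac1i,\text{ and }\rho(x,a')\geq\tfrac15\text{ for all $a'$ preceding $a$}\big\}.
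\]
These sets cover $Y$, as one sees by taking the first $a$ with $\rho(x,a)<1/5$. Each has diameter at most $2/5$. For $a\neq a'$, points of $Y_{a,i}$ and $Y_{a',i}$ are at least $1/i$ apart. Consider the countably many nonempty sets of the form
\[
A_{i,U}=\bigcup_{a\in U\cap Y}Y_{a,i},
\]
where $U$ ranges over a countable base of the product topology.

Let $x,y\in Y$ with $\rho(x,y)>2/5$, and let $x\in Y_{a,i}$. Then $\rho(y,Y_{a,i})>0$. At most one $a'$ satisfies $\rho(y,Y_{a',i})<1/(2i)$. Choose $U$ so that it contains $a$ and excludes this $a'$, if it exists and differs from $a$. For $A=A_{i,U}$, we get $\rho(x,A)=0<\rho(y,A)$, so $W_A(x)<W_A(y)$. This proves the first assertion.

Enumerate the sets $\{W_A\geq q\}$, with $A$ in our countable family and $q$ rational, as $F_1,F_2,\dots$. They are closed in the sup norm. The function $\sum_j3^{-j}1_{F_j}$ is therefore upper semicontinuous. It is monotone and equitable, and it separates every pair that one of these $W_A$ separates.
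\end{proof}

\section*{Discussion}

\citet{GN2025} observe that their result holds for independent and identically distributed utilities with any nondegenerate law. For robust comparisons, the law matters, but only through its support. If the support is not an interval, there is a gap with $I=\N$, and Theorem~\ref{gap} applies. If it is a nondegenerate interval, we can restrict all relations to streams in this interval, rescale, and apply Theorem~\ref{main}. So, among such laws, the robust version of Zame's claim holds if and only if the support is an interval. It holds for uniform utilities and fails for coin flips.

The conclusion of Theorem~\ref{main} cannot be strengthened from outer measure one to measure one. Let $W(x)$ be the limit of $x$ along a free ultrafilter. Adding $1/2$ modulo one to every term preserves the product of Lebesgue measure and always changes $W$. So $W$ is not constant outside a null set. By the proof of Theorem~\ref{level}, the pairs with $W(x)<W(y)$ then have outer measure one as well. Nor can recurrence simply be dropped. If $x_1$ is uniform on $[0,1/2]$ and all other utilities are uniform on $[1/2,1]$, there is no gap, but $\inf_nx_n$ ranks almost all pairs robustly.

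Independence can be relaxed. Let shocks $z=(z_n)$ follow a product belief without a gap, fix $x_1$, and let $x_{n+1}=F(x_n,z_n)$. Suppose that $F:[0,1]^2\to[0,1]$ is continuous and is a contraction in its first argument, uniformly in the second. The map $z\mapsto x$ is then Borel and $d$-continuous. We can pull the relations $P_i$ in the proof of Theorem~\ref{main} back along this map and apply Lemma~\ref{ties} to the shocks. Hence the conclusion of Theorem~\ref{main} holds for the law of $x$, provided $x$ is almost surely dense. This covers $x_{n+1}=\kappa x_n+(1-\kappa)z_n$ with $0\leq\kappa<1$ and uniform shocks. We do not have a characterization for arbitrary dependent beliefs.

\end{document}
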